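# A sharp threshold for superlinear convergence of the BFGS method with conjugacy corrections

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The limited-memory BFGS method of Vlček and Lukšan corrects each pair of difference vectors by the preceding corrected pair, subject to two safeguard parameters $\delta_1\le\delta_2$. We study its rate of convergence for smooth uniformly convex functions and Wolfe line searches that accept the unit stepsize whenever possible. With unlimited memory and $\delta_1=\delta_2>1/2$, the convergence is Q-superlinear. The constant $1/2$ cannot be lowered. For every $\delta_2<1/2$ we construct a function of two variables, equal to $|x|^2/2$ near its minimizer, and admissible stepsizes for which the unit stepsize is never acceptable and the convergence is only linear, even with unlimited memory. For $\delta_1\le1/5$, $\delta_2\ge1/2$ and every memory $m\ge2$, a second example converges only linearly although every stepsize is unit.

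**Keywords:**
Unconstrained minimization, variable metric methods, the BFGS update, conjugate directions, superlinear convergence, lower bounds

## 1 Introduction

In this report we ask how fast the corrected BFGS method of Vlček and Lukšan [14] converges to the minimizer $x^*$ of a function $f:\mathcal R^N\to\mathcal R$. For quadratic functions and unit stepsizes, its corrections make the stored difference vectors conjugate. One might therefore expect that, given enough memory, it is asymptotically at least as fast as the BFGS method. We show that this depends on the size of a safeguard parameter.

The iterations are $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-B_k^{-1}g_k$, where $g_k=\nabla f(x_k)$ and $B_0=I$. The stepsizes $t_k>0$ satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k,\tag{1.1}$$

with arbitrary fixed $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$. We write $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. The corrected vectors are $\bar s_0=s_0$, $\bar y_0=y_0$ and

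$$\bar s_k=s_k-\alpha_k\bar s_{k-1},\qquad \bar y_k=y_k-\beta_k\bar y_{k-1},\qquad k>0.$$

To describe the coefficients used in Algorithm 4.1 of [14], we denote

$$\bar b_k=\bar s_k^T\bar y_k,\qquad \hat\alpha_k=\frac{s_k^T\bar y_{k-1}}{\bar b_{k-1}},\qquad \hat\beta_k=\frac{\bar s_{k-1}^Ty_k}{\bar b_{k-1}},\qquad \theta_k=\hat\alpha_k\hat\beta_k\frac{\bar b_{k-1}}{b_k}$$

(our $\theta_k$ is that of [14] divided by $b_k$). Let $0<\delta_1\le\delta_2<1<\Delta$. The correction is made if

$$0<\theta_k<1-\delta_1,\qquad |\hat\alpha_k-\hat\beta_k|<\bar b_{k-1}/b_k;\tag{1.2}$$

otherwise $\alpha_k=\beta_k=0$. When it is made, $\alpha_k=\hat\alpha_k$, so that $\bar s_k^T\bar y_{k-1}=0$ and $\bar b_k=(1-\theta_k)b_k$, and

$$\beta_k=\begin{cases}\operatorname{sgn}(\hat\alpha_k)(\hat\alpha_k\hat\beta_k)^{1/2}&\text{if }\theta_k<1-\delta_2\text{ or }\hat\beta_k^2\bar b_{k-1}>4b_k,\\ \hat\beta_k&\text{otherwise.}\end{cases}\tag{1.3}$$

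We call these two values the *geometric mean* and the *basic choice*.

For a finite memory $m$, matrix $B_{k+1}$ is obtained from $(|y_k|^2/b_k)I$ by the BFGS updates

$$B_+=B+\bar y\bar y^T/\bar b-B\bar s\bar s^TB/\bar c,\qquad \bar c=\bar s^TB\bar s,\tag{1.4}$$

with the last $\min(k+1,m)$ pairs. The oldest of these, say $(\bar s_j,\bar y_j)$, is replaced by $(s_k,y_k)$ if $|\bar s_j|>\Delta|s_j|$ or $|\bar y_j|>\Delta|y_j|$. By $m=\infty$ we mean the full-memory version, in which $B_1$ is as above and $B_{k+1}$ is the update (1.4) of $B_k$ for $k>0$. Parameter $\Delta$ then plays no role.

We use the classical hypotheses.

**Assumption 1.1.** *The Hessian matrix of $f$ is Lipschitz continuous, and its eigenvalues lie in a fixed interval $[\underline G,\overline G]\subset(0,\infty)$.*

**Assumption 1.2.** *The stepsizes satisfy (1.1), and $t_k=1$ whenever this value satisfies (1.1).*

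Under these assumptions the uncorrected BFGS method converges Q-superlinearly, see Powell [12] and also [3], [2]. Its Q-order can be exactly one [10]. Superlinear convergence is also known for several methods that modify or reuse difference vectors, see e.g. [16], [1], [9]. The closest predecessors of the corrections above are the projected updates of Davidon [6], analysed by Schnabel [13], and the projected Broyden update of Gay and Schnabel [8], which restarts its projections. For the corrected methods, [14] and [15] treat quadratic functions and global convergence. We know of no earlier proof or disproof of their superlinear convergence.

The difficulty is that $\bar s_k$, $\bar y_k$ are defined recursively and need never be restarted. A pair formed close to $x^*$ can therefore carry curvature information from a distant region. A similar persistence slows the unrestarted conjugate gradient method, see Crowder and Wolfe [4].

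Under Assumptions 1.1 and 1.2 and for $m=\infty$, our results are as follows.

| Parameters | Convergence | Theorem |
|---|---|---|
| $\delta_1=\delta_2>1/2$ | finite or Q-superlinear on every run | 4.1 |
| $\delta_1\le\delta_2<1/2$ | can be linear, with the unit stepsize never acceptable | 3.1 |
| $\delta_1\le1/5$, $\delta_2\ge1/2$ | can be linear, with all stepsizes unit | 3.2 |

Thus $1/2$ is the exact threshold in the family $\delta_1=\delta_2$. The values $\delta_1=10^{-6}$, $\delta_2=10^{-2}$ used in [14] belong to the second row. Both examples also apply to every finite $m\ge2$, the first one provided that $\Delta$ is large enough. We do not decide the remaining parameter values, which include $\delta_1=\delta_2=1/2$.

In Section 2 we find a measure of the inherited error which the geometric mean does not increase when $\theta_k<1/2$. The two examples are constructed in Section 3, and superlinear convergence is proved in Section 4.

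## 2 The error inherited through one correction

In this section we omit index $k$ and replace $k-1$, $k+1$ by the symbols $-$, $+$. Let $B$ be symmetric positive definite with $B\bar s_-=\bar y_-$, and let the correction be made with the geometric mean.

We suppose that $y=s$. This is no restriction for a single iteration. If $y=Gs$ with $G$ symmetric positive definite, we use the variables $G^{1/2}x$, which leaves $\alpha,\beta,\theta,b,\bar b,\bar c$ unchanged.

Let $\omega(t)=t-1-\ln t\ge0$. We measure the error of the corrected pair by

$$\Phi=Y-1+\ln S=\omega(Y)+\ln(SY),\qquad S=|\bar s|^2/\bar b,\quad Y=|\bar y|^2/\bar b.\tag{2.1}$$

Since $1/(SY)$ is the squared cosine of the angle between $\bar s$ and $\bar y$, we have $\Phi\ge0$, with equality exactly for $\bar y=\bar s$. The same quantities for the pair $(\bar s_-,\bar y_-)$ are denoted by $\Phi_-,S_-,Y_-$, and those for the pair $(\bar s,B\bar s)$ by $\tilde\Phi,\tilde S,\tilde Y$.

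Update (1.4) satisfies

$$\operatorname{Tr}B_+=\operatorname{Tr}B+|\bar y|^2/\bar b-|B\bar s|^2/\bar c,\qquad \det B_+=(\bar b/\bar c)\det B.\tag{2.2}$$

For the function $\psi(B)=\operatorname{Tr}B-\ln\det B$ of Byrd and Nocedal [2], this gives

$$\psi(B_+)=\psi(B)+\Phi-\tilde\Phi.\tag{2.3}$$

We will use the notation

$$P=\frac{\theta}{1-\theta},\qquad z=\frac\alpha\beta>0,\qquad w=z^2S_-,\qquad W=1+P-\frac Pw.$$

**Lemma 2.1.** *We have $0<W\le S$ and*

$$S=1-P+Pw,\qquad Y=1+P(1-2z+Y_-),\tag{2.4}$$

$$S_-Y_-\ge S/W,\qquad \tilde S\tilde Y\ge S/W.\tag{2.5}$$

**Proof.** Since $\beta^2\bar b_-=\theta b$, $\alpha=z\beta$ and $\hat\beta=\beta/z$, expansion of the squares gives

$$|\bar s|^2=b(1-2\theta+\theta w),\qquad |\bar y|^2=b(1-2\theta z+\theta Y_-).$$

Division by $\bar b=(1-\theta)b$ yields (2.4).

The Gram determinant of $\bar s,\bar s_-$ equals that of $s,\bar s_-$, which is $b|\bar s_-|^2(1-\theta/w)$. Hence $W/S$ is the squared sine of the angle between $\bar s$ and $\bar s_-$. Since $\bar y_-\perp\bar s$, this number is at least the squared cosine of the angle between $\bar s_-$ and $\bar y_-$. Since $B\bar s\perp\bar s_-$, it is also at least the squared cosine of the angle between $\bar s$ and $B\bar s$. This proves $0<W\le S$ and (2.5). □

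For $z=1$, relations (2.4) say that $S_--1$ and $Y_--1$ are multiplied by $P$. This suggests that $P=1$, i.e. $\theta=1/2$, is critical. The following theorem covers every $z$ and errors of any size.

**Theorem 2.1.** *If $P<1$, then*

$$\Phi_--\Phi\ge\max\left\{(1-P)\,\omega(Y_-),\ \frac{(1-P)^3\,(1-e^{-\Phi_-})}{2\max(1,w)}\right\}.\tag{2.6}$$

**Proof.** Let $L=\ln(S/W)\ge0$. From (2.4) we obtain

$$P\Phi_--\Phi=2P\omega(z)+P\ln w-\ln S=2P\omega(z)-(1-P)L-P\ln(S/w)-(1-P)\ln W.$$

Since $PS/w+(1-P)W=1$, this can be written as

$$\Phi_--\Phi=(1-P)(\Phi_--L)+2P\omega(z)+P\omega(S/w)+(1-P)\omega(W).\tag{2.7}$$

By (2.5) we have $\Phi_--L\ge\omega(Y_-)$, which gives the first bound.

For the second bound we use $\omega(t)\ge(t-1)^2/(2\max(1,t))$ together with

$$S-w=(1-P)(1-w),\qquad S-W=P(1-w)^2/w,\qquad 1-P\le S\le\max(1,w).$$

These relations imply

$$P\omega(S/w)\ge\frac{(1-P)^2(S-W)}{2\max(1,w)}\ge\frac{(1-P)^3(1-e^{-L})}{2\max(1,w)}.$$

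It remains to add the first term of (2.7) and to use $\Phi_--L\ge e^{-L}-e^{-\Phi_-}\ge0$. □

The second bound in (2.6) degenerates for large $w$. In that case, however, the update does not increase $\psi$.

**Lemma 2.2.** *Let $P\le P_0<1$ and $\Phi_-\le M$. Then $\Phi-\tilde\Phi\le C(\Phi_--\Phi)$, where $C>0$ depends only on $P_0$ and $M$.*

**Proof.** By (2.5), $\ln W\le P$ and (2.4), we have

$$\Phi-\tilde\Phi\le Y-1+\ln W\le P(2-2z+Y_-).$$

If $z\ge1+Y_-/2$, the assertion follows from $\Phi\le\Phi_-$. Otherwise $w$ is bounded in terms of $M$, because $S_-$ and $Y_-$ are so by (2.1). Then (2.6) gives $\Phi-\tilde\Phi\le\Phi_-\le C(\Phi_--\Phi)$. □

If no correction is made, then $\Phi=0$. Thus $\Phi\le\Phi_-$ and the conclusion of Lemma 2.2 hold in that case too.

## 3 Linear convergence for locally quadratic functions

In this section $N=2$ and $2\le m\le\infty$. The examples extend to $N>2$ by adding half the squares of the other variables. Both functions equal $|x|^2/2$ near $x^*=0$. On such a function, under Assumptions 1.1 and 1.2, the uncorrected L-BFGS method [11] terminates, since its matrix becomes $I$ after $m$ steps close to $x^*$.

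As in [5] and [10], we design the iterations and the function together. The first lemma shows that the memory size has no influence.

**Lemma 3.1.** *If the correction is made in iteration $k$ and no pair is replaced, then*

$$B_{k+1}=\bar y_k\bar y_k^T/\bar b_k+\bar y_{k-1}\bar y_{k-1}^T/\bar b_{k-1}.$$

**Proof.** Matrix $B_{k+1}$ is the update (1.4) of a matrix $B$ with $B\bar s_{k-1}=\bar y_{k-1}$. Vectors $\bar s_k,\bar s_{k-1}$ form a $B$-conjugate basis of $\mathcal R^2$. Therefore $B-B\bar s_k\bar s_k^TB/\bar c=\bar y_{k-1}\bar y_{k-1}^T/\bar b_{k-1}$. □

We first consider iterations with $y_k=s_k$ that use the geometric mean. Let $(u_k,v_k)=\pm(\bar s_k,\bar y_k)/\bar b_k^{1/2}$. Before iteration $k\ge2$, we write $u=u_{k-1}$, $v=v_{k-1}$, $\check v=v_{k-2}$, so that

$$B=B_k=vv^T+\check v\check v^T,\qquad u^Tv=1,\qquad u^T\check v=0.\tag{3.1}$$

We call $(S,Y,Z)=(|u|^2,|v|^2,|\check v|^2)$ the *state*. It determines $u,v,B$ up to an orthogonal transformation.

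Let $e$ be the unit vector parallel to $s_k$ with $e^Tv>0$. Write $u=(u',u'')$, $v=(v',v'')$ in an orthonormal basis whose first vector is $e$. Then

$$\theta=u'v',\qquad 1-\theta=u''v'',\qquad u_+=\frac{e-v'u}{\sqrt{1-\theta}},\qquad v_+=\frac{e-\sqrt\theta\,v}{\sqrt{1-\theta}},\tag{3.2}$$

and the next state is

$$S_+=1-\theta+\frac{(v'u'')^2}{1-\theta},\qquad Y_+=\frac{1-2\sqrt\theta\,v'+\theta Y}{1-\theta},\qquad Z_+=Y.\tag{3.3}$$

These formulas do not involve the length of $s_k$. We can therefore choose the directions first and the stepsizes afterwards.

Below, $\angle$ denotes the angle in $[0,\pi/2]$ between two lines. Note that $\gamma=\angle(v,\check v)$ satisfies $\sin^2\gamma=1/(SY)$. Number $n$ is sufficiently large, and the symbols $O$ and $\sim$ refer to $n\to\infty$, uniformly over the states considered.

**Lemma 3.2.** *Let $|Y-n^2|\le3$, $|Z-n^2|\le3$ and $S\ge1/3$. Then $e$ can be chosen so that*

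$$Y_+=n^2,\qquad \theta=\tfrac12+O(1/n),\qquad S_+\sim2n^2S,\qquad e^TBe\sim2n^2,$$

$$\angle(e,Be)\sim\frac1{n^2\sqrt{2S}},\qquad \angle(e,v_+)\sim\frac1{2n\sqrt S},\qquad \angle(Be,v)=O\Big(\frac1{n\sqrt S}\Big).$$

**Proof.** Turn $e$ through the angle $\gamma$ from $v/|v|$ to the line of $\check v$. Then $\theta$ decreases from $1$ to $0$, and $Y_+$ passes continuously from $+\infty$ to $1$. We choose a position with $Y_+=n^2$.

On this arc $(v'')^2\le1/S\le3$, thus $(v')^2=n^2+O(1)$. Equation $Y_+=n^2$ gives $(1-2\theta)n^2=-2\sqrt\theta\,n+O(1)$. Hence

$$\theta=\tfrac12+O(1/n),\qquad (1-2\theta)n^2=-\sqrt2\,n+O(1).$$

Further, $u'=\theta/v'=O(1/n)$, so that $(u'')^2=S(1+O(n^{-2}))$ and $S_+\sim2n^2S$. By (3.1) and (3.2),

$$Be=\Big((v')^2+\frac{Z(u'')^2}S,\ \frac{(1-\theta)(v')^2-\theta Z(u'')^2/S}{u''v'}\Big)=\Big(2n^2+O(1),\ \frac{-\sqrt2\,n+O(1)}{u''v'}\Big).$$

This gives the assertions about $e^TBe$ and $\angle(e,Be)$. Vector $v_+$ is parallel to $(v'-\theta^{-1/2},v'')$, where $|v''|\sim1/(2\sqrt S)$, which gives $\angle(e,v_+)$. Finally, $\angle(Be,v)\le\angle(e,Be)+\gamma$. □

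Two such steps give $Y=Z=n^2$, but they increase $S$. The next lemma brings $S$ back.

**Lemma 3.3.** *Let $Y=Z=n^2$ and $n^4\le S\le9n^4$. Then $e$ can be chosen so that*

$$|Y_+-n^2|\le3,\qquad \theta=\tfrac12+O(1/n),\qquad \tfrac13\le S_+\le2,\qquad e^TBe<\tfrac12,$$

*both $\angle(Be,v)$ and $\angle(e,v_+)$ equal $\pi/2+O(1/n)$, and $c_n\le\angle(e,Be)\le1/n$, where $c_n>0$ depends only on $n$.*

**Proof.** Orient $\check v$ so that $v^T\check v>0$, and first take $e$ parallel to $v-\check v$. This is an eigenvector of $B$ for the simple eigenvalue $\lambda=n^2(1-\cos\gamma)\le1/S$. By symmetry $(v')^2=\lambda/2$, and $v=Bu$ gives $v'=\lambda u'$. Thus $\theta=1/2$, $|v''|\sim n$ and $|u''|\sim1/(2n)$. From (3.3) we get

$$Y_+=n^2+2-2\sqrt\lambda,\qquad S_+=\tfrac12+O(n^{-6}).$$

By (3.2), both $v$ and $v_+$ make the angle $\pi/2+O(1/n)$ with $e$. Thus all assertions hold with a margin, except that $\angle(e,Be)=0$.

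For fixed $n$, the states considered form a compact set. We can therefore turn $e$ through a positive angle, depending only on $n$, which is so small that the other assertions remain true. Since $\lambda$ is simple, $\angle(e,Be)$ is then positive, and it is bounded away from zero by compactness. □

**Theorem 3.1.** *Let $\delta_2<1/2$. There exist a function $f\in C^\infty(\mathcal R^2)$, which satisfies Assumption 1.1 and equals $|x|^2/2$ near $0$, a point $x_0$ and a number $\Delta_0$ with the following property. For $m=\infty$, and for every finite $m\ge2$ with $\Delta\ge\Delta_0$, the method has an infinite run satisfying Assumption 1.2 in which the unit stepsize violates (1.1) in every iteration, $x_k\to0$, and*

$$\inf_k|x_{k+1}|/|x_k|>0.$$

*The example can be chosen so that all $t_k$, $k\ge1$, are within any prescribed positive relative tolerance of the exact line search stepsizes.*

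**Proof.** We fix a large $n$ and then a small $\zeta>0$.

(i) *The function and iteration 0.* Let

$$\vartheta=\frac{n+1}{2n},\qquad q=(\sqrt\vartheta,\sqrt{1-\vartheta}),\qquad e_0=(1,0),\qquad x_1=\zeta q,\qquad x_0=x_1-e_0.$$

Write $-n^2e_0-x_0=\Lambda r$ with $|r|=1$, $\Lambda>0$. Let $\chi$ be a convex $C^\infty$ function with $\chi(\tau)=0$ for $\tau\le1/4$ and $\chi(\tau)=\tau-1/2$ for $\tau\ge3/4$. We set

$$f(x)=|x|^2/2+\Lambda\chi(r^Tx).$$

Assumption 1.1 holds, and $f(x)\ge|x|^2/2$ with equality for $|x|\le1/4$.

As $\zeta\to0$, we have $\Lambda\to n^2-1$ and $r^Tx_0\to1$. Thus $g_0=-n^2e_0$ and $f(x_0)\to n^2/2$. The unit stepsize increases $f$, since $|x_0+d_0|\to n^2-1$. The stepsize $t_0=n^{-2}$ leads to $x_1$. It satisfies (1.1), because $g_0^Ts_0=-n^2$, $\varepsilon_1<1/2$ and $g_1\to0$.

(ii) *The direction in iteration 1.* From $s_0=e_0$ and $y_0=n^2e_0+\zeta q$ we obtain

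$$B_1-n^2I=\zeta\begin{pmatrix}\sqrt\vartheta&\sqrt{1-\vartheta}\\ \sqrt{1-\vartheta}&\sqrt\vartheta\end{pmatrix}+O(\zeta^2),\qquad\zeta\to0.$$

This matrix is nonsingular, as $\vartheta\ne1/2$. Since $x_1=(B_1-n^2I)e_0$ is not parallel to $e_0$, neither $e_0$ nor $x_1$ is an eigenvector of $B_1$. The unit vector $e_1$ in the direction of $B_1^{-1}x_1$ therefore satisfies $\angle(e_1,B_1e_1)>0$.

As $\zeta\to0$, this angle tends to zero, $e_1\to q$, $u_0\to e_0/n$ and $v_0\to ne_0$. Formulas (3.2) and (3.3) also apply to $k=1$. They show that $\theta_1\to\vartheta$, that the state before iteration 2 tends to $(1,n^2,n^2)$, and that $\tan^2\angle(e_1,v_1)\to(n+1)/(n-1)$.

(iii) *The other directions.* For $k\ge2$ we choose $e_k$ by Lemma 3.2 if $k\equiv2$ or $k\equiv0\pmod3$, and by Lemma 3.3 if $k\equiv1\pmod 3$. This is possible by induction. Indeed, suppose that

$$\tfrac13\le S\le2,\qquad |Y-n^2|\le3,\qquad |Z-n^2|\le3,\tag{3.4}$$

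as is true for $k=2$. Two applications of Lemma 3.2 give $Y=Z=n^2$ and $n^4\le S\le9n^4$, after which Lemma 3.3 restores (3.4).

(iv) *The iterates.* For $k\ge1$, let $x_{k+1}$ be the point where the line through $x_k$ with direction $e_k$ meets the line spanned by $B_{k+1}e_{k+1}$. Points $x_k$, $x_{k+1}$ have the same component orthogonal to $e_k$, hence

$$\rho_k=\frac{|x_{k+1}|}{|x_k|}=\frac{\sin\angle(e_k,B_ke_k)}{\sin\angle(e_k,B_{k+1}e_{k+1})}.$$

We estimate the denominator by comparing both lines with $v_k$. This also shows that they intersect.

- For $k=1$, the denominator is at least $1/2$ by (ii) and Lemma 3.2.
- For $k\equiv2$, we have $\angle(e_k,v_k)\sim1/(2n\sqrt S)$ and $\angle(B_{k+1}e_{k+1},v_k)=O(n^{-2})$, with $S$ as in (3.4). Thus $\rho_k\sim\sqrt2/n$.
- For the other $k$, one of the two lines is within $O(1/n)$ of $v_k$, and the other is within $O(1/n)$ of its normal. The denominator tends to $1$.

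Consequently $0<\rho_k\le2/n$ for all $k\ge1$. The numerators are bounded away from zero for fixed $n$ and $\zeta$, so $\inf\rho_k>0$.

(v) *The line search.* Let $k\ge1$. Vector $g_k=x_k$ is parallel to $B_ke_k$, so $s_k$ is parallel to $d_k$. Since $|x_{k+1}|<|x_k|$, we have $s_k=t_kd_k$ with $t_k>0$. The exact stepsize is $t_k^*=e_k^TB_ke_k$, and

$$|1-t_k/t_k^*|=|s_k^Tx_{k+1}|/|s_k^Tx_k|\le\rho_k/(1-2\rho_k)=O(1/n).$$

Inside the disc $|x|\le1/4$, conditions (1.1) for a stepsize $t$ read $1-\varepsilon_2\le t/t_k^*\le2(1-\varepsilon_1)$. Thus $t_k$ satisfies them.

In the iterations given by Lemma 3.3 we have $t_k^*<1/2$, so the unit stepsize increases $|x|$ and hence $f$. In all other iterations $t_k^*\ge n^2/2$, so the unit stepsize stays in the disc and violates the second condition. Assumption 1.2 therefore holds.

(vi) *The safeguards.* We have $\theta_k=1/2+O(1/n)\in(0,1-\delta_2)$ for $k\ge1$. The second test in (1.2) holds for $k=1$ if $\zeta$ is small. For $k\ge2$ it follows from

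$$|\hat\alpha_k-\hat\beta_k|\,b_k/\bar b_{k-1}=|v'-u'|\,(b_k/\bar b_{k-1})^{3/2}=O(n^2\rho_{k-1}^3)=O(1/n).$$

Thus every correction is made with the geometric mean, as we supposed. Finally, $|\bar s_k|/|s_k|\le|u_k|\le3n^2$ and $|\bar y_k|/|y_k|\le|v_k|\le2n$ for $k\ge1$. No pair is replaced if $\Delta\ge\Delta_0=3n^2$. □

The basic choice in (1.3) can lose superlinear convergence without any rejected stepsize, and on a function arbitrarily close to $|x|^2/2$. The reason is that in two variables it confines the vectors $\bar s_k$ and $\bar y_k$ to fixed lines.

**Theorem 3.2.** *Let $\delta_1\le1/5$, $\delta_2\ge1/2$ and $\varepsilon>0$. There exist a function $f\in C^\infty(\mathcal R^2)$, which satisfies Assumption 1.1 and $\|\nabla^2f-I\|\le\varepsilon$ and equals $|x|^2/2$ near $0$, and a point $x_0$ with the following property. For all $2\le m\le\infty$ and $\Delta>1$, the run with unit stepsizes is infinite, satisfies (1.1) in every iteration, converges to $0$, and has $\inf_k|x_{k+1}|/|x_k|>0$.*

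**Proof.** (i) For small $c>0$ we need a sequence $p_k$ of period 4 with

$$p_{k+1}(1-p_{k-1}p_k)h_k=(p_k-p_{k-2})h_{k-1},\qquad h_k=1+cp_k.\tag{3.5}$$

For $c=0$, a solution is $(p_0,\dots,p_3)=(\mu,\nu,-\mu,-\nu)$, where $\mu,\nu>0$, $\mu^2=(5+\sqrt5)/2$ and $\nu^2=(5-\sqrt5)/2$. The linearization of (3.5) at this solution preserves the subspaces of sequences with $\xi_{k+2}=\xi_k$ and with $\xi_{k+2}=-\xi_k$. On them it has the matrices

$$\begin{pmatrix}\nu^2&1\\1&\mu^2\end{pmatrix},\qquad\begin{pmatrix}\nu^2-2&2\sqrt5+1\\2\sqrt5-1&\mu^2-2\end{pmatrix},$$

with determinants $4$ and $-20$. The implicit function theorem gives the required sequence, within $O(c)$ of this solution.

(ii) Let $a_0,a_1$ be unit vectors with $a_0^Ta_1=c$, and let $a_0^*,a_1^*$ be the dual basis. Their indices are read modulo 2, so that $a_k=a_k^*+ca_{k-1}^*$. Suppose that, for some $k\ge2$, vector $\bar s_{k-1}$ is parallel to $a_{k-1}$, vector $\bar y_{k-1}$ is parallel to $a_{k-1}^*$, and

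$$B_k=h_{k-2}a_k^*a_k^{*T}+h_{k-1}a_{k-1}^*a_{k-1}^{*T},\qquad d_k=\sigma_k(a_k+p_ka_{k-1}),\quad\sigma_k\ne0.\tag{3.6}$$

If $y_k=s_k=d_k$, the basic choice gives $\bar s_k=\sigma_ka_k$ and $\bar y_k=\sigma_kh_ka_k^*$. Moreover,

$$g_{k+1}=(I-B_k)s_k=c\sigma_k\big[(p_k-p_{k-2})a_k^*+(1-p_{k-1}p_k)a_{k-1}^*\big].$$

By Lemma 3.1 and (3.5), relations (3.6) then hold for $k+1$, with $\sigma_{k+1}=-c\sigma_k(1-p_{k-1}p_k)/h_{k-1}$. Since $p_{k-1}p_k=\pm\sqrt5+O(c)$, the ratio $|\sigma_{k+1}/\sigma_k|$ lies between two positive multiples of $c$.

(iii) To start this recursion, we prescribe $g_0=-a_0$ and $g_1=c(p_0a_0^*-a_1^*)$. Then

$$s_0=a_0,\quad y_0=h_0a_0^*,\quad B_1=h_0(a_0^*a_0^{*T}+a_1^*a_1^{*T}),\quad s_1=\sigma_1(a_1-p_0a_0),\quad\sigma_1=c/h_0.$$

We further prescribe

$$g_2=-\sigma_2(h_0a_0^*+h_1p_2a_1^*),\qquad \sigma_2=c^2(p_0-p_1)/(h_0h_1p_2).$$

Then $a_1^Ty_1=\sigma_1h_1$. The basic choice gives $\bar s_1=\sigma_1a_1$ and $\bar y_1=\sigma_1h_1a_1^*$, so (3.6) holds for $k=2$.

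Set $x_2=g_2$, $x_1=x_2-s_1$, $x_0=x_1-s_0$, and $x_{k+1}=x_k+d_k=g_{k+1}$ for $k\ge2$. All ratios $|x_{k+1}|/|x_k|$ lie between two positive multiples of $c$, and $|g_j-x_j|=O(c|x_j|)$ for $j=0,1$. Let $\phi\in C^\infty(\mathcal R^2)$ equal $1$ near $0$ and vanish for $|x|\ge1/2$. We define

$$f(x)=\frac{|x|^2}2+\sum_{j=0}^1(g_j-x_j)^T(x-x_j)\,\phi\Big(\frac{x-x_j}{|x_j|}\Big).$$

For small $c$ we have $\nabla f(x_k)=g_k$ for all $k$, and $\nabla^2f=I+O(c)$ uniformly.

(iv) Since also $B_k=I+O(c)$, unit stepsizes satisfy (1.1). Every $\theta_k$ is within $O(c)$ of $\mu^2/(1+\mu^2)=0.783\ldots$ or of $\nu^2/(1+\nu^2)=0.580\ldots$, so that $1-\delta_2<\theta_k<1-\delta_1$. Further, $\hat\alpha_k,\hat\beta_k=O(c)$, $b_k/\bar b_{k-1}=O(c^2)$ and $\hat\beta_k^2\bar b_{k-1}/b_k=\theta_k+O(c)<4$. By (1.2) and (1.3), every correction is thus made with the basic choice. No pair is replaced, because $|\bar s_k|\le|s_k|$ and $|\bar y_k|\le|y_k|$. □

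## 4 Superlinear convergence

In this section $N$ is arbitrary. We show that the bound $1/2$ in Theorem 3.1 is the best possible. Part (i) of the proof adapts the trace and determinant argument of Powell [12]. The inherited errors are bounded in part (ii) and shown to vanish in part (iii).

**Theorem 4.1.** *Let Assumptions 1.1 and 1.2 hold, $m=\infty$ and $\delta_1=\delta_2=\delta>1/2$. Then either $g_k=0$ for some $k$, or matrices $B_k$, $B_k^{-1}$ are bounded, $t_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof.** Let the run be infinite. Every correction uses the geometric mean and has $P_k\le P_0=(1-\delta)/\delta<1$. Whether or not it is made, for $k\ge1$ we have $\bar b_k\ge\delta b_k$, $\beta_k^2\bar b_{k-1}\le P_0\bar b_k$ and

$$B_ks_k=B_k\bar s_k+\alpha_k\bar y_{k-1},\qquad s_k^TB_ks_k=\bar c_k+\alpha_k^2\bar b_{k-1}.\tag{4.1}$$

(i) *R-linear convergence.* Since $|y_k|^2\le\overline Gb_k$, we get

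$$|\bar y_k|/\bar b_k^{1/2}\le(\overline G/\delta)^{1/2}+P_0^{1/2}\,|\bar y_{k-1}|/\bar b_{k-1}^{1/2}.$$

Thus $|\bar y_k|^2/\bar b_k\le C_1$ for a constant $C_1$. Let $A_k=|B_k\bar s_k|^2/\bar c_k$ and $h_k=\bar b_k/\bar c_k$. By (2.2), there are constants $C_2$, $C_3$ with

$$\operatorname{Tr}B_{k+1}+\sum_{j=1}^kA_j\le C_2k,\qquad\prod_{j=1}^kh_j=\frac{\det B_{k+1}}{\det B_1}\le C_3^k.\tag{4.2}$$

From (4.1) and the Schwarz inequality we obtain $|B_ks_k|^2\le(A_k+C_1)s_k^TB_ks_k$. Also $\delta\underline G|s_k|^2\le\bar b_k\le h_ks_k^TB_ks_k$. The squared cosine $\gamma_k$ of the angle between $s_k$ and $g_k$ therefore satisfies

$$\gamma_k\ge\frac{\delta\underline G}{h_k(A_k+C_1)}.$$

Using (4.2) and the arithmetic–geometric mean inequality twice, we get

$$\sum_{j=1}^k\gamma_j\ge\frac{k\,\delta\underline G}{C_3(C_1+C_2)}.$$

Conditions (1.1) and Assumption 1.1 give

$$f(x_k)-f(x_{k+1})\ge\varepsilon_1(1-\varepsilon_2)\gamma_k|g_k|^2/\overline G,\qquad |g_k|^2\ge2\underline G\,(f(x_k)-f(x^*)).$$

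Hence $x_k\to x^*$ R-linearly.

(ii) *Boundedness.* Let $G_k=\int_0^1\nabla^2f(x_k+\xi s_k)\,d\xi$, so that $y_k=G_ks_k$. By (i) and the Lipschitz condition, there is a summable sequence $\eta_k\ge0$ with

$$(1+\eta_k)^{-1}G_{k-1}\preceq G_k\preceq(1+\eta_k)G_{k-1}.$$

We apply Section 2 to iteration $k$ in the variables $G_k^{1/2}x$. Its quantities receive index $k$, and its $\Phi_-$ is denoted by $\Phi_k^-$. Let $\psi_k$ and $\psi_k^-$ be the values of $\psi$ for matrix $B_k$ in the variables $G_{k-1}^{1/2}x$ and $G_k^{1/2}x$, respectively. Since always $Y\le2\Phi+2$, $\operatorname{Tr}B\le2\psi(B)$ and $N\le\psi(B)$, we have

$$|\Phi_k^--\Phi_{k-1}|\le3\eta_k(1+\Phi_{k-1}),\qquad|\psi_k^--\psi_k|\le3\eta_k\psi_k.$$

Theorem 2.1 gives $D_k=\Phi_k^--\Phi_k\ge0$. Thus $1+\Phi_k\le(1+3\eta_k)(1+\Phi_{k-1})$, and $\Phi_k$ is bounded. From $\Phi_k=\Phi_{k-1}-D_k+O(\eta_k)$ we then see that $\sum D_k<\infty$ and that $\Phi_k$ has a limit $\Phi^*\ge0$.

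By Lemma 2.2, there is a constant $C$ such that $E_k=CD_k-\Phi_k+\tilde\Phi_k\ge0$. Relation (2.3) gives

$$\psi_{k+1}\le(1+3\eta_k)\psi_k+CD_k-E_k.$$

Therefore $\psi_k$ is bounded and $\sum E_k<\infty$. It follows that $B_k$, $B_k^{-1}$ are bounded and that $\tilde\Phi_k\to\Phi^*$.

From now on we use variables in which $\nabla^2f(x^*)=I$. Then $G_k\to I$ and $y_k=s_k+o(|s_k|)$. The bounded quantities $S_k,Y_k,\tilde S_k,\tilde Y_k$ differ by $o(1)$ from their values in these variables.

(iii) *The limit is zero.* Suppose that $\Phi^*>0$. Then the correction is made for all large $k$. Since $D_k\to0$, inequality (2.6) gives $Y_k\to1$ and $w_k\to\infty$. By (2.1) and (2.4),

$$S_k\to S^*=e^{\Phi^*}>1,\quad z_k\to\infty,\quad P_k\to0,\quad W_k\to1,\quad P_kz_k^2\to p^2,$$

where $p=(1-1/S^*)^{1/2}\in(0,1)$. By (2.5) we have $\tilde\Phi_k\ge\omega(\tilde Y_k)+\ln(S_k/W_k)$. Hence $\tilde Y_k\to1$, $\tilde S_k\to S^*$ and $h_k=\tilde S_k/S_k\to1$.

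We first show that $t_k\ge1$ for large $k$. By (4.1), $d_k^TB_kd_k/|d_k|^2\to1+p^2$. Since $d_k\to0$, Taylor's formula gives

$$f(x_k+d_k)-f(x_k)=-d_k^TB_kd_k+(\tfrac12+o(1))|d_k|^2\le\varepsilon_1g_k^Td_k.$$

If $t_k<1$, then by convexity the unit stepsize would also satisfy the second condition in (1.1), contrary to Assumption 1.2.

Next, choose $\sigma_k=\pm\bar b_k^{1/2}$ successively so that $p_k=\alpha_k\sigma_{k-1}/\sigma_k>0$. Then $p_k\to p$. The vectors $u_k=\bar s_k/\sigma_k$ and $v_k=\bar y_k/\sigma_k$ are bounded and satisfy

$$s_k/\sigma_k=u_k+p_ku_{k-1},\qquad y_k/\sigma_k=v_k+P_k^{1/2}v_{k-1},\qquad u_{k-1}^Ty_k/\sigma_k=p_k/z_k^2\to0.\tag{4.3}$$

Hence $v_k=u_k+pu_{k-1}+o(1)$ and, since $|u_k|^2\to S^*$, also $u_k^Tu_{k-1}\to-pS^*$. Now $u_{k+1}^Tv_k=0$ implies $u_{k+1}^Tu_{k-1}\to S^*$, that is,

$$u_{k+1}-u_{k-1}\to0.\tag{4.4}$$

Let $\tau_k=\sigma_k/t_k$. From $g_k=-B_ks_k/t_k$ and (4.1) we obtain

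$$g_k^Tu_k=-\tau_k/h_k,\qquad g_k^Tu_{k-1}=-p_k\tau_k.\tag{4.5}$$

As $t_k\ge1$, both $\tau_k$ and $g_{k+1}=g_k+y_k$ are $O(|\sigma_k|)$. Multiplying (4.4) by $g_{k+1}^T$ and using (4.3) and (4.5), we find $\tau_{k+1}=p\tau_k+o(|\sigma_k|)$. Consequently,

$$\sigma_k=y_k^Tu_k=-p_{k+1}\tau_{k+1}+\tau_k/h_k=(1-p^2)\tau_k+o(|\sigma_k|).$$

Thus $t_k\to1-p^2<1$, which contradicts $t_k\ge1$. We conclude that $\Phi^*=0$.

(iv) *The rate.* Now $S_k,Y_k,\tilde S_k,\tilde Y_k$ all tend to $1$. Therefore $|\bar y_k-\bar s_k|^2=o(\bar b_k)$ and $|B_k\bar s_k-\bar s_k|^2=o(\bar c_k)$. By (4.1) and the boundedness of $B_k$,

$$|(B_k-I)s_k|\le|B_k\bar s_k-\bar s_k|+|\alpha_k|\,|\bar y_{k-1}-\bar s_{k-1}|=o(|s_k|).$$

This is the Dennis–Moré condition. By [7], Theorem 6.4, if it holds for iterates converging to a minimizer with positive definite Hessian matrix, then the unit stepsize satisfies (1.1) for all large $k$, and its use gives Q-superlinear convergence. Assumption 1.2 completes the proof. □

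This guarantee has a price. For a quadratic function with Hessian matrix $G$, number $\theta_k$ is the squared cosine of the angle between $s_k$ and $\bar s_{k-1}$ in the inner product given by $G$. With $\delta>1/2$, the correction is therefore omitted whenever this angle is at most $45^\circ$, whereas the conjugacy result of [14], Theorem 3.2, assumes that it is always made. By Theorem 3.1, no value of $\delta$ corresponding to a smaller limiting angle retains the guarantee of superlinear convergence.
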